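\documentclass[10pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pr}{\pi_{\mathrm{ref}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Sharp Improvement Guarantees for Direct Advantage Policy Optimization\\ under Arbitrary Training Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning for language model reasoning often relies on data that the current policy did not generate. Direct Advantage Policy Optimization (DAPO) uses such data by regressing step-level log policy ratios on advantages. Liu et al.\ proved that its exact solution improves on the reference policy for every training distribution of full support. Their bound is an implicit multiplier, which does not say how much of the optimality gap is closed. We determine the worst-case fraction exactly. It equals $e^{-G/\beta}/\kappa(\chi)$, where $\beta$ is the KL coefficient, $G$ bounds the regularized optimality gap, $\chi$ bounds the per-step $\chi^2$-divergence of the optimal policy from the training distribution, and $\kappa(\chi)\sim\sqrt\chi/\log\chi$ is explicit. The guarantee holds for every horizon. The closest earlier bound covers one on-policy step and has $1+\chi$ in place of $\kappa(\chi)$. We also find the training distribution that maximizes the multiplier at each state, and show that with binary rewards every update multiplies the odds of success by at least $1+1/\beta$. For iterative DAPO we prove matching upper and lower convergence rates, and convergence under arbitrarily stale data.
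\end{abstract}

\section{Introduction}
Large language models (LLMs) solve mathematical and coding problems through long sequences of reasoning steps, and reinforcement learning (RL) is a standard way to improve those steps. Fresh rollouts are expensive, so methods that learn from a collected dataset are attractive. Direct Advantage Policy Optimization (DAPO), introduced by Liu et al.\ \cite{DAPO}, is one such method. It evaluates the advantages of a reference policy and then fits the log policy ratio to them by least squares. The main theorem of \cite{DAPO} says that the exact solution is strictly better than the reference policy unless the latter is optimal.

Two difficulties stand in the way of a quantitative guarantee. First, the regression target is not a probability distribution. Normalization takes a different amount from each action, and these amounts depend on the training distribution through a Lagrange multiplier. Remark 3.2 of \cite{DAPO} asks for a more precise description of this multiplier and for the distribution that makes it largest. Second, the gain is collected at the states visited by the new policy, while the optimality gap is located at the states visited by the optimal policy. A direct change of measure between the two can cost a factor exponential in the horizon.

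We handle both difficulties by telescoping the \emph{exponential} of the optimality gap along trajectories of the new policy. This leaves an inequality at a single state, whose best constant we compute. Our contributions are the following.
\begin{itemize}
\item Our main result (Theorem \ref{thm:main}) shows that one DAPO update satisfies
\[
V_\beta^{\pi^+}(\mu)-V_\beta^{\pr}(\mu)\ \ge\ \frac{e^{-G/\beta}}{\kappa(\chi)}\Big(V_\beta^*(\mu)-V_\beta^{\pr}(\mu)\Big),
\]
where $G$ bounds the optimality gap and $\chi$ measures the per-step coverage of the optimal policy. The factor does not depend on the horizon or on the numbers of states and actions. It is the best possible for every $\beta$, $G$ and $\chi$.
\item We show that DAPO maximizes one-step improvement divided by the square root of coverage, and that the Gibbs distribution uniquely maximizes the multiplier at each state (Theorem \ref{thm:state}). We also give the best bound on the gain in reward that holds for all training distributions (Theorem \ref{thm:free}).
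\item We prove that the worst-case error after $K$ iterations is $\Theta(\min\{1,(\beta D+H\sqrt C)/K\})$, where $H$ is the horizon, $C$ the per-step coverage and $D$ the initial divergence (Theorem \ref{thm:rate} gives the parameter range). Training on any mixture of past policies leads to the optimal value (Theorem \ref{thm:stale}).
\end{itemize}

\subsection{Related Work}
\paragraph{Advantage regression} DRO \cite{DRO} regresses the log policy ratio on the reward minus a soft value. Kimi k1.5 \cite{Kimi} uses the mean reward as the baseline, which gives the one-step case of DAPO with actions drawn from $\pr$. For that case Xu et al.\ \cite{Xu} express the solution through the Lambert function. They identify it as a mirror descent step with the mixed KL--$\chi^2$ regularizer of \cite{Huang}, whose weight is set by the unknown multiplier. Their lower bound on the multiplier \cite[Theorem 3.1]{Xu}, combined with the theorem of \cite{DAPO}, reads in our notation
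\begin{equation}\label{eq:old}
V_\beta^{\pi^+}-V_\beta^{\pr}\ \ge\ \frac{\beta\,(1-e^{-G/\beta})}{1+\chi},\qquad G=V_\beta^*-V_\beta^{\pr},\quad \chi=\chi^2(\pi_\beta^*,\pr).
\end{equation}
This is the closest earlier result that we know. Theorem \ref{thm:main} replaces $1+\chi$ by $\kappa(\chi)\sim\sqrt\chi/\log\chi$, and it applies to every horizon and training distribution.

In the same one-step setting, Xu et al.\ find that with binary rewards and success probability $v$ the failure probability contracts by $e^{-v/\beta}(1+o(1))$ as $\beta\to0$. Sakhi et al.\ \cite{Sakhi} observe there that the policy ratio is at most $e^{A/\beta}$ and interpret this as pessimism. Theorem \ref{thm:free} builds on this cap. Zhou et al.\ \cite{Zhou} point out that tilting by the unregularized $Q$-function of $\pr$ can miss the regularized optimum, and Proposition \ref{prop:walk} quantifies this effect for DAPO. The off-policy analyses \cite{Cao,Peng} concern other objectives and use coverage to transfer estimation error. In DAPO the training distribution matters even without such error.

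\paragraph{Policy mirror descent} The $O(1/K)$ rate of exact mirror descent follows from monotonicity and a telescoping KL divergence \cite{Agarwal,Xiao}. Its asymptotic geometric rate follows from the decay of suboptimal actions \cite{Khodadadian}. We use both ideas in Section \ref{sec:iter}. What is new there is the control of the action-dependent normalization, together with the lower bounds.

\section{Preliminaries}
This section fixes the model and recalls the facts that we use.

\paragraph{Step-level MDP} Following \cite{DAPO}, consider $\mathcal M=(\mathcal S,\A,r,f,\mu)$ with finite state and action spaces, real rewards $r(s,a)$, deterministic transitions $s_{t+1}=f(s_t,a_t)$ and initial distribution $\mu$. A trajectory stops at the time $T$ at which it reaches a terminal state. Its total reward is $R=\sum_{t<T}r(s_t,a_t)$. We write
\[
\E^\pi_\mu[h(s,a)]:=\E\Big[\sum_{t=0}^{T-1}h(s_t,a_t)\ \Big|\ s_0\sim\mu,\ a_t\sim\pi(\cdot|s_t)\Big].
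\]
\begin{assumption}
Every trajectory has $T\le H$. The reference policy $\pr$, the training state distribution $\nu_{\mathcal S}$ and the training action distributions $\nu(\cdot|s)$ have full support.
\end{assumption}
This assumption is in force throughout. We put no condition on $\mu$.

\paragraph{Value functions} For $\beta>0$ let $V_\beta^\pi(s)=\E^\pi_s[r-\beta\log(\pi/\pr)]$. Let $V_\beta^*$ be the optimal value and $\pi_\beta^*$ the optimal policy. The symbols $V^\pi,Q^\pi,A^\pi=Q^\pi-V^\pi$ and $V^*$ refer to the unregularized problem, so that $V_\beta^{\pr}=V^{\pr}$. Values vanish at terminal states, and $V(\mu)=\E_{s\sim\mu}V(s)$. Define
\[
m_s(a):=\pr(a|s)\,e^{A^{\pr}(s,a)/\beta},\qquad Z_s:=\sum_a m_s(a),\qquad g_s:=m_s/Z_s .
\]
We call $g_s$ the Gibbs distribution. A state is \emph{active} if $A^{\pr}(s,\cdot)\not\equiv0$. Jensen's inequality gives $Z_s>1$ at active states, and $m_s=\pr(\cdot|s)$ at the others. The one-step improvement and the coverage of $q\in\Delta(\A)$ are
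\begin{align}
\I_s(q)&:=\E_{a\sim q}\big[A^{\pr}(s,a)\big]-\beta\KL(q,\pr(\cdot|s))=\beta\log Z_s-\beta\KL(q,g_s),\label{eq:I}\\
C_s(q)&:=\sum_a\frac{q(a)^2}{\nu(a|s)}=1+\chi^2(q,\nu(\cdot|s)).\notag
\end{align}
For a policy $\pi$ we abbreviate $\I_s(\pi(\cdot|s))$ to $\I_s(\pi)$, and likewise for $C_s$.

\paragraph{Performance difference lemma} If $V$ vanishes at terminal states, telescoping along trajectories gives the first identity below \cite{KL02}. The second follows by taking $V=V^{\pr}$.
\begin{equation}\label{eq:pdl}
V^\pi(\mu)-V(\mu)=\E^\pi_\mu\big[r(s,a)+V(f(s,a))-V(s)\big],\qquad V_\beta^\pi(\mu)-V_\beta^{\pr}(\mu)=\E^\pi_\mu[\I_s(\pi)].
\end{equation}

\paragraph{Optimal policy} The optimal policy satisfies $\beta\log\frac{\pi_\beta^*(a|s)}{\pr(a|s)}=r(s,a)+V_\beta^*(f(s,a))-V_\beta^*(s)$; see \cite{Nachum} or \cite[Theorem 2.3]{DAPO}. In terms of the optimality gap $\Gamma(s):=V_\beta^*(s)-V_\beta^{\pr}(s)\ge0$, this says
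\begin{equation}\label{eq:opt}
\pi_\beta^*(a|s)\,e^{\Gamma(s)/\beta}=m_s(a)\,e^{\Gamma(f(s,a))/\beta}.
\end{equation}

\section{Direct Advantage Policy Optimization}
We study the exact DAPO problem of \cite{DAPO}, in which the minimum is over all policies:
\begin{equation}\label{eq:dapo}
\min_\pi\ \frac12\,\E_{s\sim\nu_{\mathcal S}}\E_{a\sim\nu(\cdot|s)}\Big[\Big(\frac1\beta A^{\pr}(s,a)-\log\frac{\pi(a|s)}{\pr(a|s)}\Big)^2\Big].
\end{equation}
Theorem 3.2 of \cite{DAPO} states that its solution $\pi^+$ satisfies $V_\beta^{\pi^+}(\mu)-V_\beta^{\pr}(\mu)\ge\E^{\pi^+}_\mu[\lambda_s]\ge0$, with $\lambda_s$ the multiplier in \eqref{eq:kkt} below. It adds that, for $\mu$ of full support, the gain is zero only if $\pr$ is optimal. Section \ref{sec:state} describes the update at one state, Section \ref{sec:main} gives the main theorem, and Section \ref{sec:free} gives a guarantee that needs no coverage. All proofs are in the Appendix.

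\subsection{Policy Objective}\label{sec:state}
The stationarity equation in the first lemma is from \cite{DAPO}. We add uniqueness and a converse, which we use to build examples.

\begin{lemma}\label{lem:kkt}
Problem \eqref{eq:dapo} has a unique solution $\pi^+$. It has full support, and there are numbers $\lambda_s\ge0$ such that the residuals satisfy
\begin{equation}\label{eq:kkt}
w_s(a):=A^{\pr}(s,a)-\beta\log\frac{\pi^+(a|s)}{\pr(a|s)}=\lambda_s\,\frac{\pi^+(a|s)}{\nu(a|s)}\qquad\text{for all }a.
\end{equation}
In particular $\pi^+(\cdot|s)\le m_s$. At an active state, $\lambda_s>0$ and \eqref{eq:kkt} determines the pair $(\pi^+(\cdot|s),\lambda_s)$. Moreover, a distribution $p$ is the solution there for some $\nu$ if and only if $0<p(a)<m_s(a)$ for all $a$. In that case $\nu(a|s)\propto p(a)/\log(m_s(a)/p(a))$.
\end{lemma}

The next theorem describes $\pi^+$ by an objective that contains no multiplier.

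\begin{theorem}[The update at one state]\label{thm:state}
Let $s$ be an active state.
\begin{enumerate}
\item[(a)] $\pi^+(\cdot|s)$ is the unique maximizer of $\I_s(q)/\sqrt{C_s(q)}$ over $q\in\Delta(\A)$.
\item[(b)] For every $q\in\Delta(\A)$,
\[
\I_s(q)+\beta\KL(q,\pi^+(\cdot|s))\le\frac{1+\sqrt{C_s(q)}}2\ \I_s(\pi^+).
\]
\item[(c)] The multiplier satisfies
\[
\lambda_s=\frac{\I_s(\pi^+)}{C_s(\pi^+)}=\beta\,\frac{\log Z_s-\KL(\pi^+(\cdot|s),g_s)}{1+\chi^2(\pi^+(\cdot|s),\nu(\cdot|s))}\le\beta\log Z_s,
\]
with equality if and only if $\nu(\cdot|s)=g_s$.
\end{enumerate}
At an inactive state, $\lambda_s$ and both sides of (b) are zero.
\end{theorem}

\begin{remark}
This answers the question in Remark 3.2 of \cite{DAPO} state by state. The best training distribution is the Gibbs distribution, so on-policy sampling is never best at an active state. The first identity in (c) already occurs within the proof in \cite{DAPO}, and the upper bound for $\nu=\pr$ is in \cite{Xu}.
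\end{remark}

\subsection{Sharp Monotonic Improvement}\label{sec:main}
The cost of imperfect coverage is given by the function
\begin{equation}\label{eq:kappa}
\kappa(\chi):=\sup_{t>1}\frac{t^2+\chi L(t)}{t^2+\chi},\qquad L(t):=\frac{t-1}{\log t}.
\end{equation}
Normalization removes the fraction $1-\pi^+(a|s)/m_s(a)$ of the target mass of action $a$. The following lemma shows that if much mass is removed from a well-covered distribution, then the one-step improvement is large.

\begin{lemma}\label{lem:key}
For every state $s$ and every $q\in\Delta(\A)$ with $C_s(q)\le1+\chi$,
\begin{equation}\label{eq:key}
\beta\sum_a\min\{q(a),m_s(a)\}\Big(1-\frac{\pi^+(a|s)}{m_s(a)}\Big)\le\kappa(\chi)\,\I_s(\pi^+).
\end{equation}
Moreover $1\le\kappa(\chi)\le\frac12(1+\sqrt{1+\chi})$, and $\kappa(\chi)\sim\sqrt\chi/\log\chi$ as $\chi\to\infty$.
\end{lemma}

\begin{theorem}[Sharp monotonic improvement]\label{thm:main}
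Suppose that $\Gamma(s)\le G$ and $\chi^2(\pi_\beta^*(\cdot|s),\nu(\cdot|s))\le\chi$ at all states.
\begin{enumerate}
\item[(a)] For every state $s$,
\begin{equation}\label{eq:main}
V_\beta^{\pi^+}(s)-V_\beta^{\pr}(s)\ \ge\ \frac{\beta\,\big(e^{\Gamma(s)/\beta}-1\big)}{\kappa(\chi)\,e^{G/\beta}} .
\end{equation}
Hence, for every initial distribution $\mu$,
\begin{equation}\label{eq:fraction}
V_\beta^{\pi^+}(\mu)-V_\beta^{\pr}(\mu)\ \ge\ \frac{e^{-G/\beta}}{\kappa(\chi)}\Big(V_\beta^*(\mu)-V_\beta^{\pr}(\mu)\Big).
\end{equation}
\item[(b)] Fix any $\beta>0$, $\chi\ge0$ and $0<\Gamma_0<G$. Over all instances satisfying the hypotheses and all states with $\Gamma(s)=\Gamma_0$, the infimum of the left side of \eqref{eq:main} equals its right side. Two actions suffice. In particular the factor in \eqref{eq:fraction} cannot be increased.
\end{enumerate}
\end{theorem}

\begin{remark}
Finite $G$ and $\chi$ always exist, so the theorem needs no assumption beyond those of \cite{DAPO}. It gives strict improvement at every state where $\Gamma(s)>0$. Only the optimal policy has to be covered, and only one step at a time. For example, uniform $\nu$ allows $\chi=|\A|-1$, although its coverage of whole trajectories can be as poor as $|\A|^H$. With one state, $\nu=\pr$ and $G=\Gamma(s)$, the bound \eqref{eq:main} is \eqref{eq:old} with $\kappa(\chi)$ in place of $1+\chi$.
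\end{remark}

The instances in (b) have long horizons, and their total rewards are not uniformly bounded. If $R\in[0,1]$, we may take $G=1$ in (a). The resulting factor $e^{-1/\beta}$ is still necessary up to $O(\beta^{-2})$ as $\beta\to0$, however $\nu$ is chosen.

\begin{proposition}\label{prop:walk}
For all $\beta,\varepsilon>0$ there are an MDP with $R\in\{0,1\}$, a reference policy and a state $s_0$ with $\Gamma(s_0)>0$ such that, for every $\nu$,
\[
\frac{V_\beta^{\pi^+}(s_0)-V_\beta^{\pr}(s_0)}{\Gamma(s_0)}\le\frac{2}{\beta(1-e^{-2/\beta})(\beta e^{1/\beta}-\beta-1)}+\varepsilon .
\]
\end{proposition}

\subsection{Improvement without Coverage}\label{sec:free}
The guaranteed gain in regularized value vanishes as $\chi\to\infty$. The gain in reward has a positive lower bound that is uniform in $\nu$.

\begin{theorem}\label{thm:free}
Fix a state $s$, and put $v=V^{\pr}(s)$ and $v^+=V^{\pi^+}(s)$. Let $X=R-v$ for a trajectory drawn from $\pr$ starting at $s$, and suppose that $X\not\equiv0$. For every $\nu$,
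\begin{equation}\label{eq:free}
v^+-v\ \ge\ \sup_{t\in\mathbb R}\Big\{t-\E\big[(t-X)_+\,e^{X/\beta}\big]\Big\}>0 .
\end{equation}
For each law of $X$, this bound is the infimum of $v^+-v$ over all instances with that law. If $R\in\{0,1\}$, then
\begin{equation}\label{eq:binary}
1-v^+\le(1-v)\,e^{-v/\beta}\qquad\text{and}\qquad\frac{v^+}{1-v^+}\ge\Big(1+\frac1\beta\Big)\frac v{1-v}.
\end{equation}
The first bound in \eqref{eq:binary} is sharp for each $v$, and the constant $1+1/\beta$ is the best possible.
\end{theorem}

For the value $\beta=0.01$ used in the experiments of \cite{DAPO}, one exact update therefore multiplies the odds of a correct answer by at least $101$, on every prompt with $0<v<1$.

\section{Iterative DAPO}\label{sec:iter}
Let $\pi_0$ have full support. Let $\pi_{k+1}$ solve \eqref{eq:dapo} with reference policy $\pi_k$ and training distribution $\nu_k$, which may depend on the past in any way. This scheme is tested empirically in \cite{DAPO}. For binary rewards and $v_0=V^{\pi_0}(s)>0$, the bound \eqref{eq:binary} already gives
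\[
1-V^{\pi_K}(s)\le\frac{1-v_0}{v_0}\,(1+1/\beta)^{-K}
\]
for every sequence $(\nu_k)$. For general rewards coverage matters, and it enters through its square root.

\begin{theorem}[Tight rate]\label{thm:rate}
Suppose that $R\in[0,1]$ on every trajectory from every state.
\begin{enumerate}
\item[(a)] Let $\pi$ be a policy with $\sum_a\pi(a|s)^2/\nu_k(a|s)\le C$ for all $k$ and $s$, and with $\E^\pi_\mu[\KL(\pi(\cdot|s),\pi_0(\cdot|s))]\le D$. Then for all $K\ge1$,
\[
V^\pi(\mu)-V^{\pi_K}(\mu)\le\frac1K\Big(\beta D+H\,\frac{1+\sqrt C}2\Big).
\]
\item[(b)] Let $\beta>0$, $H\ge2$, $C\ge576$, $D\ge H\log C$ and $K\ge1$. There are an MDP, a policy $\pi_0$ and a sequence $(\nu_k)$ for which an optimal policy satisfies the hypotheses of (a) and
\[
V^*(\mu)-V^{\pi_K}(\mu)\ge\frac1{1200}\min\Big\{1,\frac{\beta D+H\sqrt C}K\Big\}.
\]
\end{enumerate}
\end{theorem}

With on-policy or replayed data, no bound $C$ is available in advance. The last theorem covers these cases. Its condition holds with $\delta_k=1$ whenever $\nu_k(\cdot|s)$ is a mixture of $\pi_0(\cdot|s),\dots,\pi_k(\cdot|s)$, with no limit on staleness.

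\begin{theorem}[Stale data]\label{thm:stale}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\nu_k(a|s)\ge\delta_k\min_{j\le k}\pi_j(a|s)$ for all $k,s,a$, where $\delta_k>0$ and $\delta_k^{1/k}\to1$. Then $\max_s\big(V^*(s)-V^{\pi_k}(s)\big)=O(e^{-ck})$ for some instance-dependent $c>0$.
\item[(b)] No exponential decay of $\delta_k$ can be allowed. For all $\beta,\varepsilon>0$ there are a one-step problem with three actions, a policy $\pi_0$, a constant $c'>0$ and distributions with $\nu_k(a)\ge c'e^{-\varepsilon k}$ such that $\lim_kV^{\pi_k}<V^*$.
\end{enumerate}
\end{theorem}

\section{Discussion, Limitations, and Future Work}
We have determined the worst-case improvement of one DAPO update in terms of the optimality gap and per-step coverage, and the worst-case rate of the iterated method up to an absolute constant. Several questions remain. First, like the theorem of \cite{DAPO}, our results assume exact advantages and exact minimization over all policies. They do not account for critic error, finite samples or a restricted policy class. Second, Theorem \ref{thm:main} is exactly sharp when the horizon and the reward range are unrestricted, and we do not know the exact constant when either is fixed. Third, the lower bound in Theorem \ref{thm:rate} changes the training distribution at each iteration, so a better rate may hold for a fixed one.

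\appendix
\newpage
\begin{center}\Large\textbf{Appendix}\end{center}
\section{Proofs}
When the state is fixed we drop it from the notation and write $p=\pi^+(\cdot|s)$. We use two elementary inequalities. For $\chi\ge0$ and real $u,v$,
\begin{equation}\label{eq:quad}
u^2+\sqrt\chi\,uv\le\tfrac12\big(1+\sqrt{1+\chi}\big)(u^2+v^2),
\end{equation}
because the constant is the largest eigenvalue of the quadratic form on the left. For $\theta,u\in[0,1]$,
\begin{equation}\label{eq:bern}
\log(1-\theta+\theta e^u)\ge\theta u+\tfrac13\theta(1-\theta)u^2 .
\end{equation}
Indeed, the second derivative of the left side in $u$ is at least $\theta(1-\theta)e^{-u}$. Integrate twice and use $e^{-u}-1+u\ge u^2/3$.

\subsection{Proof of Lemma \ref{lem:kkt}}
\begin{proof}
The problem separates over states. At each state it minimizes $\sum_a\nu(a)\log^2(m(a)/p(a))$ over the simplex. At an inactive state the unique minimizer is $p=m$, and we take $\lambda=0$.

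Let the state be active. The loss tends to infinity at the boundary of the simplex, so a minimizer exists and has full support. The Lagrange condition for $\sum_ap(a)=1$ says that $\nu(a)\log(m(a)/p(a))/p(a)$ does not depend on $a$. This is \eqref{eq:kkt}, which can be written as
\[
p(a)\exp\Big(\frac{\lambda\,p(a)}{\beta\,\nu(a)}\Big)=m(a).
\]
If $\lambda\le0$, then $m\le p$, contradicting $Z>1$. So $\lambda>0$ and $p<m$. For each $\lambda>0$ the display has exactly one positive root $p(a)$, and the root is strictly decreasing in $\lambda$. Hence only one $\lambda$ gives $\sum_ap(a)=1$, which proves uniqueness. Conversely, if $0<p<m$, then \eqref{eq:kkt} holds for some $\lambda$ exactly when $\nu\propto p/\log(m/p)$. By uniqueness, $p$ is the minimizer for this $\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:state}}
\begin{proof}
Put $x=p/\nu$ and $z=q/\nu$. Under $\nu$ both have mean one, and their second moments are $C(p)$ and $C(q)$. Averaging \eqref{eq:kkt} over $a\sim q$ gives
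\begin{equation}\label{eq:three}
\I(q)+\beta\KL(q,p)=\lambda\,\E_\nu[xz],\qquad\text{and in particular}\qquad\I(p)=\lambda\,\E_\nu[x^2].
\end{equation}
At an inactive state $\lambda=0$, which gives the last assertion of the theorem.

(a) By \eqref{eq:three} and the Cauchy--Schwarz inequality,
\[
\I(q)+\beta\KL(q,p)\le\lambda\sqrt{C(p)C(q)}=\sqrt{C(q)}\,\frac{\I(p)}{\sqrt{C(p)}}.
\]
The KL term is positive unless $q=p$.

(b) Let $\sigma^2=C(p)-1$ and $\chi=C(q)-1$ be the variances of $x$ and $z$. By \eqref{eq:quad},
\[
\E_\nu[xz]\le1+\sqrt\chi\,\sigma\le\tfrac12\big(1+\sqrt{C(q)}\big)(1+\sigma^2).
\]
Multiply by $\lambda$ and use \eqref{eq:three}.

(c) The identities follow from \eqref{eq:three} and \eqref{eq:I}. Since $\log Z>0$ and both divergences are nonnegative, $\lambda\le\beta\log Z$, and equality forces $g=p=\nu$. If $\nu=g$, then $(g,\beta\log Z)$ solves \eqref{eq:kkt}, so equality holds by uniqueness.
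\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
\emph{Step 1: properties of $\kappa$.} We have $L(t)=\int_0^1t^\theta\,d\theta$. So $L$ is increasing and $1\le L(t)\le t$ for $t>1$. The two bounds on $\kappa$ follow, using \eqref{eq:quad} with $(u,v)=(t,\sqrt\chi)$.

Let $\chi\to\infty$ and put $t_0=\sqrt\chi/\log\chi$. At $t=\sqrt\chi$ the quotient in \eqref{eq:kappa} is $(1+L(\sqrt\chi))/2\sim t_0$. For $t\le t_0$ it is at most $L(t_0)=o(t_0)$. For $t>t_0$ it is at most $1+\sqrt\chi/(2\log t_0)\sim t_0$. Thus $\kappa(\chi)\sim t_0$.

It remains to prove \eqref{eq:key}. Both sides vanish at inactive states, and the case $\chi=0$ follows by letting $\chi\downarrow0$. So assume $\lambda>0$ and $\chi>0$.

\emph{Step 2: removing the multiplier.} For $x>0$ and $z\ge0$ define
\[
F(x,z)=\begin{cases}xz,&z\le x,\\ x^2L(z/x),&z>x.\end{cases}
\]
We claim that for every $\omega>0$,
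\begin{equation}\label{eq:F}
x\min\{z,xe^\omega\}\,\frac{1-e^{-\omega}}\omega\le F(x,z).
\end{equation}
For $z\le x$ this follows from $1-e^{-\omega}\le\omega$. For $z=tx$ with $t>1$, the function $\min\{t,e^\omega\}(1-e^{-\omega})/\omega$ increases on $(0,\log t]$ and decreases afterwards, so its maximum is $L(t)$.

Apply \eqref{eq:F} to each action with $x=p/\nu$, $z=q/\nu$ and $\omega=w/\beta=\lambda x/\beta$. Since $m/\nu=xe^\omega$, the left side of \eqref{eq:key} is at most $\lambda\E_\nu[F(x,z)]$. By \eqref{eq:three}, it suffices to show
\begin{equation}\label{eq:goal}
\E_\nu[F(x,z)]\le\kappa(\chi)\,\E_\nu[x^2].
\end{equation}

\emph{Step 3: a pointwise inequality.} For $d>0$ let
\[
\phi(d):=\frac{L(1+d)-1}d=\int_0^1\!\!\int_0^1\theta\,(1+\sigma d)^{\theta-1}\,\mathrm d\sigma\,\mathrm d\theta .
\]
The integral shows that $\phi$ extends to a convex decreasing function on $[0,\infty)$ with $\phi(0)=1/2$ and $\phi'(0)=-1/12$. Hence $1/2-d/12\le\phi(d)\le1/2$.

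Put $\alpha=\kappa(\chi)-1\ge0$ and $b=\alpha/\chi$. The definition \eqref{eq:kappa} gives $L(t)-1\le\alpha+bt^2$ for all $t>1$. Taking $t=v/u$, we obtain
\begin{equation}\label{eq:hom}
u(v-u)\,\phi\Big(\frac{v-u}u\Big)\le\alpha u^2+bv^2\qquad(0<u<v).
\end{equation}
We claim that for all $x>0$ and $z\ge0$,
\begin{equation}\label{eq:point}
J:=F(x,z)-x^2-\tfrac12(z-x)\ \le\ \alpha(x-1)^2+b(z-1)^2 .
\end{equation}

Suppose first that $z>x$. Then $J=(z-x)\big[x\phi(\frac{z-x}x)-\frac12\big]$, which is nonpositive if $x\le1$. If $x>1$, write $\frac{z-x}x=\frac1x\cdot0+\frac{x-1}x\cdot\frac{z-x}{x-1}$. Convexity gives
\[
x\,\phi\Big(\frac{z-x}x\Big)\le\frac12+(x-1)\,\phi\Big(\frac{z-x}{x-1}\Big).
\]
Now \eqref{eq:hom} with $u=x-1$ and $v=z-1$ yields \eqref{eq:point}.

Suppose next that $z\le x$. Then $J=(x-z)(\frac12-x)$, which is nonpositive unless $z<x<\frac12$. In that case put $u=1-x$, $v=1-z\le1$ and $d=(v-u)/u$. Then
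\[
J=(v-u)\Big(u-\frac12\Big)\le(v-u)\Big(u-\frac v2\Big)=u(v-u)\,\frac{1-d}2\le u(v-u)\,\phi(d),
\]
and \eqref{eq:hom} again yields \eqref{eq:point}.

\emph{Step 4: averaging.} We have $\E_\nu x=\E_\nu z=1$ and $\E_\nu(z-1)^2\le\chi$. So \eqref{eq:point} gives
\[
\E_\nu[F]\le\E_\nu[x^2]+\alpha\big(\E_\nu[x^2]-1\big)+b\chi=(1+\alpha)\,\E_\nu[x^2],
\]
which is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof of (a)]
Let $M(s)=e^{\Gamma(s)/\beta}$. Then $M\le e^{G/\beta}$, and $M=1$ at terminal states. From \eqref{eq:opt} we get
\[
M(s)=\sum_am_s(a)M(f(s,a)),\qquad m_s(a)M(f(s,a))\le e^{G/\beta}\min\{\pi_\beta^*(a|s),m_s(a)\}.
\]
Since $\pi^+(\cdot|s)\le m_s$, Lemma \ref{lem:key} with $q=\pi_\beta^*(\cdot|s)$ gives
\begin{align*}
M(s)-\E_{a\sim\pi^+(\cdot|s)}M(f(s,a))&=\sum_am_s(a)M(f(s,a))\Big(1-\frac{\pi^+(a|s)}{m_s(a)}\Big)\\
&\le\frac{e^{G/\beta}\kappa(\chi)}\beta\,\I_s(\pi^+).
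\end{align*}
Sum along a trajectory of $\pi^+$ from a state $s_0$ and take expectations. The left side telescopes to $M(s_0)-1$. By \eqref{eq:pdl}, the terms $\I_s(\pi^+)$ add up to $V_\beta^{\pi^+}(s_0)-V_\beta^{\pr}(s_0)$. This proves \eqref{eq:main}. For \eqref{eq:fraction}, use $\beta(e^{\Gamma/\beta}-1)\ge\Gamma$ and average over $\mu$.
\end{proof}

\begin{proof}[Proof of (b)]
By rescaling the rewards we may take $\beta=1$. We build one state at which Lemma \ref{lem:key} is nearly tight, and then repeat it.

\emph{Step 1: one state.} We find a positive vector $m$ and distributions $\nu,p$ on two actions that satisfy $\log(m/p)=\lambda p/\nu$ and $C(m/Z)\le1+\chi$. In addition $Z>1$ will be arbitrarily close to $1$, and $(1-1/Z)/I$ arbitrarily close to $\kappa(\chi)$, where $I=\lambda C(p)$.

For $\chi=0$, take $\nu=p=(\frac12,\frac12)$ and $m=Zp$. Then $I=\log Z$, and we let $Z\downarrow1$.

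For $\chi>0$, fix $t>1$ and $0<c<\chi/t^2$. For small $\xi>0$ put
\[
p=(1-\xi,\ \xi),\qquad\nu=\Big(1-\frac{\xi^2}c,\ \frac{\xi^2}c\Big),\qquad\lambda=\frac{\xi\log t}c,\qquad m=p\,e^{\lambda p/\nu}.
\]
Then $m=(1-\xi+\lambda+O(\xi^2),\ t\xi)$, so $Z-1=\lambda(1+cL(t))+O(\xi^2)$. As $\xi\to0$,
\[
C(p)\to1+c,\qquad C(m/Z)\to1+ct^2<1+\chi,\qquad\frac{1-1/Z}I\to\frac{1+cL(t)}{1+c}.
\]
As $c\uparrow\chi/t^2$, the last limit tends to the quotient in \eqref{eq:kappa}. Choose $t$ so that this quotient is close to its supremum.

In both cases $m(2)<1<Z$. The continuous function $q\mapsto\sum_aq(a)\log(m(a)/q(a))$ is positive at $m/Z$ and negative at $(0,1)$. It therefore vanishes at some $q_0$ of full support. Take $q_0$ as the reference distribution and $r(a)=\log(m(a)/q_0(a))$ as the reward. This reward has mean zero under $q_0$.

\emph{Step 2: the chain.} We may assume $Z<e^G$. Define $\rho\in(0,1)$ by $1-\rho=(1-1/Z)/(1-e^{-G})$. Let $x_0$ be terminal. For $1\le j\le n$, let $x_j$ be a copy of the state of Step 1 in which both actions lead to a state $y_j$. At $y_j$ both rewards are zero, and the reference policy moves to $x_{j-1}$ with probability $\rho$ and terminates otherwise.

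Then $V^{\pr}\equiv0$ and each $y_j$ is inactive. At each $x_j$ we have $m_{x_j}=m$, so Lemma \ref{lem:kkt} gives $\pi^+=p$ and $\I_{x_j}(\pi^+)=I$. Also $\pi_\beta^*=m/Z$ there, by \eqref{eq:opt}. At inactive states we choose $\nu=\pi_\beta^*$. The coverage hypothesis then holds everywhere.

The numbers $M_j=e^{\Gamma(x_j)}$ satisfy $M_0=1$ and $M_j=Z(1-\rho+\rho M_{j-1})$. By the choice of $\rho$, this recursion has the fixed point $e^G$. Thus $e^G(1-Z\rho)=Z(1-\rho)>0$, so $Z\rho<1$ and
\[
M_j=e^G-(Z\rho)^j(e^G-1)\ \uparrow\ e^G.
\]
Since $e^{\Gamma(y_j)}=M_j/Z$, we have $\Gamma\le G$ everywhere.

Take $n$ so large that $M_n>e^{\Gamma_0}$. Add an inactive root $s_0$ with zero rewards, from which the reference policy enters $x_n$ with probability $(e^{\Gamma_0}-1)/(M_n-1)$ and terminates otherwise. Then $\Gamma(s_0)=\Gamma_0$. The policies $\pi^+$ and $\pr$ agree at inactive states. So after entering the chain, $\pi^+$ visits on average at most $1/(1-\rho)$ active states. By \eqref{eq:pdl},
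\[
V_\beta^{\pi^+}(s_0)-V_\beta^{\pr}(s_0)\le\frac{e^{\Gamma_0}-1}{M_n-1}\cdot\frac I{1-\rho}\ \xrightarrow[n\to\infty]{}\ \frac{e^{\Gamma_0}-1}{e^G}\cdot\frac I{1-1/Z}.
\]
By Step 1, the last factor is arbitrarily close to $1/\kappa(\chi)$. This proves that \eqref{eq:main} is sharp. Letting $\Gamma_0\downarrow0$ proves that \eqref{eq:fraction} is sharp.

The example can also be given terminal rewards only. Unfold it into its tree of histories and pay the total reward at the last step. Advantages and gaps do not change.
\end{proof}

\subsection{Proof of Proposition \ref{prop:walk}}
\begin{proof}
A state consists of a time and a position $i\in\{1,\dots,n-1\}$, and $s_0$ has position $1$. The two actions change $i$ by $\pm1$ and have reference probability $1/2$. Reaching $n$ terminates with reward $1$, and reaching $0$ terminates with reward $0$. If neither has happened after $H-1$ steps, a last step pays $1$ or $0$, with reference probabilities $i/n$ and $1-i/n$. Then $V^{\pr}=i/n$, and the advantages of the moves are $\pm1/n$.

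Let $n$ be large. Since $\pi^+\le m$, for every $\nu$ the probability of an upward move lies in $[\frac12,\frac12e^{1/(n\beta)}]$. By the lower bound, the probability of reaching the last step tends to zero as $H\to\infty$, uniformly in $\nu$. Couple the process with the walk whose upward probability is $\frac12e^{1/(n\beta)}$. The gambler's ruin formula bounds the probability of reaching $n$ by
\[
\frac{1-\varrho}{1-\varrho^n}\sim\frac2{n\beta(1-e^{-2/\beta})}\quad(n\to\infty),\qquad\text{where }\varrho=2e^{-1/(n\beta)}-1.
\]
The regularized gain is at most the probability of reward $1$. On the other hand, iterating the optimality equation gives $V_\beta^*(s_0)=\beta\log\E\,e^{R/\beta}$ under $\pr$, so
\[
\Gamma(s_0)=\beta\log\Big(1+\frac{e^{1/\beta}-1}n\Big)-\frac1n\sim\frac{\beta e^{1/\beta}-\beta-1}n .
\]
Choose $n$ large, and then $H$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
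\begin{proof}
Since transitions are deterministic, the advantages along a trajectory from $s$ add up to $R-v$. Multiplying the bounds $\pi^+\le m$ shows that the probability of a trajectory under $\pi^+$ is at most $e^{(R-v)/\beta}$ times its probability under $\pr$. Now take expectations under $\pi^+$ in the inequality $R-v\ge t-(t-(R-v))_+$. This gives the first inequality in \eqref{eq:free}. Positivity follows by taking $t=\beta$, because $(1-u)_+e^u<1$ for $u\ne0$.

For sharpness, let $x_1<\dots<x_n$ be the atoms of $X$. Consider the one-step problem in which action $i$ has reward $v+x_i$ and reference probability $\mathbb P(X=x_i)$. Let $j$ be the first index with $\sum_{i\le j}m(i)\ge1$. Let $p_0$ equal $m(i)$ for $i<j$ and put its remaining mass on $j$. Then $p_0\le m$, and its gain in reward is
\[
x_j-\sum_{i<j}m(i)(x_j-x_i).
\]
This is the expression in \eqref{eq:free} at $t=x_j$. For $\varepsilon\in(0,1)$, the distribution $(1-\varepsilon)p_0+\varepsilon g$ lies strictly between $0$ and $m$. By Lemma \ref{lem:kkt} it is the DAPO solution for some $\nu$. Let $\varepsilon\downarrow0$.

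For binary rewards, $t=1-v$ gives the first bound in \eqref{eq:binary}. It is sharp because $m(1)=(1-v)e^{-v/\beta}<1$, so that $x_j=1-v$. It implies
\[
\frac{v^+}{1-v^+}\ge\frac{e^{v/\beta}}{1-v}-1\ge\Big(1+\frac1\beta\Big)\frac v{1-v}.
\]
The ratio of the last two expressions tends to $1$ as $v\downarrow0$, so the constant is optimal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
Let $\I_s^k$ and $\lambda_s^k$ be the one-step improvement and the multiplier of the update from $\pi_k$ to $\pi_{k+1}$. By \eqref{eq:three}, $\I_s^k\ge\lambda_s^k\ge0$ at all states. In \eqref{eq:pdl}, started at $s$, we may therefore keep only the first term. Dropping the KL penalty then gives
\begin{equation}\label{eq:mono}
0\le\lambda_s^k\le\I_s^k\le V^{\pi_{k+1}}(s)-V^{\pi_k}(s).
\end{equation}

\begin{proof}[Proof of (a)]
Write $D_k(s)=\KL(\pi(\cdot|s),\pi_k(\cdot|s))$. Theorem \ref{thm:state}(b) and \eqref{eq:mono} give
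\[
\E_{a\sim\pi(\cdot|s)}A^{\pi_k}(s,a)\le\beta\big(D_k(s)-D_{k+1}(s)\big)+\frac{1+\sqrt C}2\big(V^{\pi_{k+1}}(s)-V^{\pi_k}(s)\big).
\]
The sum of the right side over $k<K$ is at most $\beta D_0(s)+(1+\sqrt C)/2$. Applying $\E^\pi_\mu$ and \eqref{eq:pdl}, we get
\[
\sum_{k<K}\big(V^\pi(\mu)-V^{\pi_k}(\mu)\big)\le\beta D+H\,\frac{1+\sqrt C}2 .
\]
By \eqref{eq:mono}, each summand is at least $V^\pi(\mu)-V^{\pi_K}(\mu)$.
\end{proof}

\begin{proof}[Proof of (b)]
First suppose $\beta\le\sqrt C/12$. Put $n=\lfloor\sqrt C/(12\beta)\rfloor$, $N=n\beta$ and $\epsilon=1/(12N)$. Then $1\le\sqrt C/24\le N\le\sqrt C/12$. Hence $\epsilon\le1/12$ and $\epsilon^{-2}\le C$.

\emph{Step 1: a chain that learns slowly.} Take nonterminal states $x_0,\dots,x_{H-2}$ and actions $\star,0,\dots,n$. Action $j$ terminates with reward $j/n$. Action $\star$ leads from $x_h$ to $x_{h-1}$ with reward zero, and at $x_0$ it terminates with reward $1$. Define $\theta_{h,k}$ and policies $\pi_k$ by
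\[
\frac{\theta_{h,k}}{1-\theta_{h,k}}=2^{-h}e^{k/N},\qquad\pi_k(\star|x_h)=\epsilon,\qquad\pi_k(j|x_h)=(1-\epsilon)\binom nj\theta_{h,k}^j(1-\theta_{h,k})^{n-j}.
\]
We show that these are DAPO iterates for distributions with $\nu_k(\star|x_h)\ge1/C$.

Fix $k$ and omit it from $\theta_{h,k}$. Put $v_h=\theta_h(1-\theta_h)$ and $d_h=Q^{\pi_k}(x_h,\star)-\theta_h$, so that $V^{\pi_k}(x_h)=\theta_h+\epsilon d_h$. We claim that $0<d_h\le2v_h$. For $h=0$ this holds because $d_0=1-\theta_0$ and $\theta_0\ge1/2$. For $h\ge1$ we have $\theta_{h-1}=2\theta_h/(1+\theta_h)$, which gives $0<\theta_{h-1}-\theta_h\le v_h$ and $v_{h-1}\le2v_h$. By induction,
\[
0<d_h=\theta_{h-1}-\theta_h+\epsilon d_{h-1}\le(1+4\epsilon)v_h\le2v_h .
\]

Next, $\beta\log\frac{\pi_{k+1}(j|x_h)}{\pi_k(j|x_h)}=\frac jn-N\log(1-\theta_h+\theta_he^{1/N})$. So the residuals $A^{\pi_k}-\beta\log(\pi_{k+1}/\pi_k)$ at $x_h$ are $w(\star)=(1-\epsilon)d_h$ and, for every $j$,
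\[
w(j)=N\log(1-\theta_h+\theta_he^{1/N})-\theta_h-\epsilon d_h\ \ge\ 4\epsilon v_h-\epsilon d_h\ \ge\ \epsilon d_h ,
\]
where we used \eqref{eq:bern}. All residuals are positive. By Lemma \ref{lem:kkt}, $\pi_{k+1}$ is the update for $\nu_k\propto\pi_{k+1}/w$. Since $w(j)$ does not depend on $j$,
\[
\frac1{\nu_k(\star|x_h)}=1+\frac{(1-\epsilon)\,w(\star)}{\epsilon\,w(0)}\le1+\frac{(1-\epsilon)^2}{\epsilon^2}\le\epsilon^{-2}\le C.
\]
Let $k_0=N(H-1)\log2$. For $k\le k_0$ we have $\theta_{H-2,k}\le2/3$, and therefore
\begin{equation}\label{eq:slow}
1-V^{\pi_k}(x_{H-2})\ge(1-\epsilon)/3\ge1/4 .
\end{equation}

\emph{Step 2: the root.} Let $\mu$ be concentrated on a new state $s_0$. There $\star$ leads to $x_{H-2}$ with reward zero, and every other action terminates with reward $1-\gamma$, where
\[
\gamma=\min\Big\{\frac18,\ \frac{\beta D/2+k_0/8}K\Big\}.
\]
Take $\pi_0(\star|s_0)=\frac12e^{-D/2}$ and $\nu_k(\star|s_0)=\frac12$, with the remaining mass spread uniformly. The policy that always plays $\star$ is optimal, has value $1$, and has coverage at most $C$. Its total divergence from $\pi_0$ is
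\[
\frac D2+\log2+(H-1)\log\frac1\epsilon\le\frac D2+\frac H2\log C\le D.
\]

Let $y_k=\pi_k(\star|s_0)$. We show by induction that $y_k\le1/2$ for $k\le K$. If $y_j\le1/2$, then
\[
A^{\pi_j}(s_0,\star)=(1-y_j)\big(\gamma-1+V^{\pi_j}(x_{H-2})\big)\le\gamma-\tfrac12\big(1-V^{\pi_j}(x_{H-2})\big).
\]
Suppose this holds for all $j<k$. The cap $y_{j+1}\le y_j\exp(A^{\pi_j}(s_0,\star)/\beta)$ and \eqref{eq:slow} give
\[
\beta\log(2y_k)\le-\frac{\beta D}2+k\gamma-\frac{\min\{k,k_0\}}8\le0,
\]
which completes the induction. Hence $V^*(s_0)-V^{\pi_K}(s_0)\ge\gamma/2$. The claim follows, because $k_0/16\ge H\sqrt C(\log2)/768\ge H\sqrt C/1200$.

Finally suppose $\beta>\sqrt C/12$. Use the root alone, let $\star$ terminate with reward $1$, and set $k_0=0$. Step 2 gives an error of at least $\min\{1/16,\beta D/(4K)\}$. This suffices, since now $\beta D\ge H\sqrt C(\log C)/12\ge H\sqrt C/2$.
\end{proof}

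\subsection{Proof of Theorem \ref{thm:stale}}
\begin{proof}[Proof of (a)]
By \eqref{eq:mono}, $V^{\pi_k}$ increases to a limit $V^\infty\le V^*$. So $A^{\pi_k}$ converges to $A^\infty(s,a):=r(s,a)+V^\infty(f(s,a))-V^\infty(s)$. If $A^\infty(s,a)<0$, the cap $\pi_{k+1}\le\pi_k\exp(A^{\pi_k}/\beta)$ shows that $\pi_k(a|s)$ decays geometrically. By \eqref{eq:pdl}, for some $c>0$,
\[
0\le V^\infty(s)-V^{\pi_k}(s)=-\E^{\pi_k}_s[A^\infty]\le H\max_{s'}\sum_a\pi_k(a|s')\big(-A^\infty(s',a)\big)_+=O(e^{-ck}).
\]
Together with \eqref{eq:mono} and $\delta_k^{1/k}\to1$, this gives $\lambda_s^k/\delta_k\to0$.

It remains to prove $V^\infty=V^*$. Suppose that $A^\infty(s,a)>0$ for some pair. Put $y_k=\pi_k(a|s)$ and $z_k=\min_{j\le k}y_j>0$. By \eqref{eq:kkt} and the hypothesis on $\nu_k$,
\[
\beta\log\frac{y_{k+1}}{y_k}\ge A^{\pi_k}(s,a)-\frac{\lambda_s^k}{\delta_k}\cdot\frac{y_{k+1}}{z_k}.
\]
For large $k$, the inequality $y_{k+1}<z_k$ would make the left side negative and the right side positive. So $z_k$ is eventually a positive constant. The right side then tends to $A^\infty(s,a)>0$, which forces $y_k\to\infty$. This is impossible, so $A^\infty\le0$. Now \eqref{eq:pdl} gives $V^\pi\le V^\infty$ for every policy $\pi$.
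\end{proof}

\begin{proof}[Proof of (b)]
Choose $\tau\in(0,1]$ with $2\tau\le\varepsilon$ and $\beta\tau<1$. Let the three rewards be $0$, $\beta\tau$ and $1$. Put $\theta_k=(1+e^{-k\tau})^{-1}$ and $y_k=y_0e^{-k\tau}$, where $0<y_0\le1/2$ and $(1+2\beta)y_0\le\beta\tau^2/24$. Define
\[
\pi_k=\big((1-y_k)(1-\theta_k),\ (1-y_k)\theta_k,\ y_k\big).
\]
For the step from $\pi_k$ to $\pi_{k+1}$, the third action has residual $1-V^{\pi_k}+\beta\tau\in[\beta\tau,2]$. The first two actions have the common residual
\[
\beta\log(1-\theta_k+\theta_ke^\tau)-V^{\pi_k}-\beta\log\frac{1-y_{k+1}}{1-y_k}\ \le\ 1 .
\]
We bound it from below using \eqref{eq:bern} and the inequalities $\theta_k(1-\theta_k)\ge e^{-k\tau}/4$, $V^{\pi_k}\le\beta\tau\theta_k+y_k$ and $-\log(1-y_k)\le2y_k$. It is at least
\[
\Big(\frac{\beta\tau^2}{12}-(1+2\beta)y_0\Big)e^{-k\tau}\ge\frac{\beta\tau^2}{24}\,e^{-k\tau}.
\]
By Lemma \ref{lem:kkt}, the $\pi_k$ are DAPO iterates for $\nu_k\propto\pi_{k+1}/w$. These distributions satisfy
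\[
\nu_k(a)\ge\pi_{k+1}(a)\,\frac{\min w}{\max w}\ge c'e^{-2k\tau}\ge c'e^{-\varepsilon k}
\]
for a constant $c'>0$. However, $V^{\pi_k}\to\beta\tau<1=V^*$.
\end{proof}

\end{document}
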